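# Sharp Adaptive Comparison of Regression Curves with Arbitrary Designs and Unknown Error Distributions

Claude

*Autonomous unpublished manuscript*

*We find the exact adaptive detection boundary for testing the equality of two regression curves on $[0,1]$. The two design distributions are arbitrary, and the errors are i.i.d. within each sample with mean zero and finite variance. The curves are $\frac12$-Hölder, and their difference lies in a Sobolev or Hölder ball of unknown smoothness $s>\frac12$. Separation is measured in $L^2$ of a harmonic mean of the designs, weighted by the Fisher informations of the errors. A single test, which knows none of these quantities, attains the boundary. For regular error densities and designs whose absolutely continuous parts overlap, no test improves the constant outside a Lebesgue null set of smoothness indices, even if it knows the designs and the error distributions.*

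**Keywords** Adaptive test; Comparison of two regression curves; Exact separation constant; Fisher information; Unequal designs.

**Mathematics Subject Classification** Primary 62G10; Secondary 62G08, 62G20.

## 1. Introduction

Whether two populations share a regression curve is a basic question in the analysis of covariance. Consider two independent samples, of total size $n=n_1+n_2$, with

$$y_{ij}=f_i(x_{ij})+\varepsilon_{ij},\qquad j=1,\dots,n_i,\quad i=1,2,$$

where the covariates have distribution $P_i$ on $[0,1]$ and the errors have distribution $F_i$. The problem is to test

$$H_0:f_1=f_2\quad\text{versus}\quad H_1:f_1\ne f_2\tag{1}$$

when $P_i$, $F_i$ and the smoothness of $\delta=f_2-f_1$ are unknown.

Early tests, such as that of Hall and Hart (1990), used a common design. Unequal designs were treated by Dette and Neumeyer (2001), Neumeyer and Dette (2003) and Srihera and Stute (2010). Zou et al. (2010) combined a generalized likelihood ratio (GLR) statistic with the bandwidth rule of Guerre and Lavergne (2005). Their Theorem 2.2 gives consistency when a weighted squared distance $\zeta_\delta$ exceeds a sufficiently large multiple of $(\sqrt{\ln\ln n}/n)^{8/9}$. It assumes twice differentiable curves, smooth design densities bounded away from zero, and four error moments. It neither identifies the multiple nor gives a lower bound. Later work includes a rank-based test (Feng et al., 2015), rate-optimal tests in particular models (Fromont et al., 2012; Xing et al., 2020), and a kernel test that is rate-optimal for a fixed kernel discrepancy (Sun and Dubey, 2026).

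Exact constants are known in one-sample problems. For Gaussian white noise and ellipsoids they are due to Ermakov (1990, 2006), with adaptive versions in Ingster and Suslina (2003, Ch. 7) and Ji and Nussbaum (2017). The $\ln\ln n$ cost of adaptation was found by Spokoiny (1996). Ingster and Sapatinas (2009) obtained exact constants for Gaussian regression with a known design. Rohde (2008) obtained a bound involving Fisher information for sup-norm separation and symmetric errors. We know of no published exact $L^2$ constant for (1).

In this article, we determine that constant. For $\frac12$-Hölder curves and a difference of any smoothness $s>\frac12$, one test attains it under three features of the problem.

- The designs are arbitrary. They may have atoms, singular parts, vanishing or unbounded densities, and different supports. Only their absolutely continuous parts enter the constant.
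- The errors, i.i.d. within each sample, need only a finite variance. The constant is governed by their Fisher informations, although the error distributions are unknown and may be asymmetric.
- The order and radius of the smoothness class, and its integrability index $p\in[2,\infty]$, are unknown.

The matching lower bound needs regular error densities and overlapping designs.

Several ideas are borrowed. The duality between quadratic tests and priors is Ermakov's, and the mixture over scales follows Spokoiny and Ingster and Suslina. One-step estimation with an unknown score goes back to Stone (1975), and the median of means to Nemirovsky and Yudin (1983). Bias-corrected local location estimates were used by Brown et al. (2008). The disappearance of the singular part has a well-known analogue in quantization (Graf and Luschgy, 2000).

Section 2 describes the test and states the results. Section 3 evaluates the boundary in examples. All proofs are in the Appendix.

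## 2. Methodology

### 2.1. *Testing Procedure*

Put $K=5\lceil\ln n\rceil$ and $\ell_n=\lfloor\ln\ln n\rfloor$. Fix a countable set $\Psi\subset C_c^2(\mathbb R)$ that is dense in $C^1_c(\mathbb R)$ for the norm $\|\psi\|_\infty+\|\psi'\|_\infty$. A *setting* consists of:

- functions $\psi_1,\psi_2\in\Psi$, positive rationals $v_1,v_2,\eta$, and a positive integer $r$;
- a symmetric polynomial $G$ on $[0,1]^2$ with rational coefficients;
- positive rational-valued step functions $\lambda,\omega$ on a partition of $[0,1]$ into $2^j$ equal cells, for some $j$.

Enumerate the settings once and for all. A setting is *in use* if it is among the first $\ell_n$ and if $\|\psi_i\|_\infty$, $\|\psi_i'\|_\infty$, $v_i$, $1/v_i$, $r$ and $\|G\|_\infty$ are at most $\ell_n$. Every setting is in use for large $n$. Given a setting and a scale $N$, we build a statistic in three steps. Ties among covariates are broken at random, and all groupings depend only on the covariates.

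*Step 1: local location estimates.* For $y\in\mathbb R^K$, let $\tilde y$ be the median of the means of its five consecutive fifths, and put

$$t_i(y)=\tilde y+\frac1K\sum_{l=1}^K\psi_i(y_l-\tilde y).\tag{2}$$

Sort sample $i$ by covariate and cut it into runs of $2K$ observations, with halves $y',y''$. Let $\hat\Delta_i$ be the average over runs of $t_i(y')-\bar y'$. Let $\hat v_i$ be the average of $K\{t_i(y')-t_i(y'')\}^2/2$.

*Step 2: matching.* Scan the pooled covariates from left to right, closing a *bin* as soon as it holds at least $K^3$ points of each sample. Let $z_b$ be the covariate that closes bin $b$, with $z_0=0$. Discard the unfinished last bin and every bin with $z_b-z_{b-1}>\ln^{-4}n$.

If bin $b$ holds $N_{ib}$ points of sample $i$, put $m_{ib}=\lfloor N_{ib}/K^2\rfloor$. From the bin form $K$ disjoint *units*, each containing $m_{ib}$ groups of $K$ points of sample $i$, for $i=1,2$. For a unit $o$ of bin $b$, let $\bar t_{io}$ be the average of $t_i$ over its groups from sample $i$. Define $z_o=z_b$ and

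$$w_o=\frac Kn\Big(\frac{v_1}{m_{1b}}+\frac{v_2}{m_{2b}}\Big)^{-1},\qquad 
\xi_o=\sqrt{nw_o}\,\big(\bar t_{2o}-\hat\Delta_2-\bar t_{1o}+\hat\Delta_1\big).$$

Let $\hat I$ be the measure that puts mass $w_o$ at $z_o$, for every unit $o$.

*Step 3: a quadratic form.* Cut each cell $Q$ into $\lceil N\lambda|Q|\rceil$ equal intervals, called *blocks*. A block $B$ is *regular* if $0<\hat I(B)\le\omega/N$ and the measure $\hat I|_B/\hat I(B)$, rescaled to $[0,1]$, is within Kolmogorov distance $\eta$ of the uniform law. Here $\lambda,\omega$ take their values on $Q$.

A regular block forms one *piece*. On its units put $A_{oo'}=\sqrt{w_ow_{o'}}\,G(u_o,u_{o'})/\hat I(B)$, where $u_o$ is the rescaled position of $z_o$.

In an irregular block, collect consecutive bins greedily into pieces of mass at most $\omega/N$; a heavier bin forms its own piece. On such a piece, let $A$ be the orthogonal projector onto the vectors $(\sqrt{w_o}P(z_o))_o$, where $P$ is a polynomial of degree less than $r$.

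Entries of $A$ between different pieces are zero. With $\|A\|_F$ the Frobenius norm, define

$$T=\frac1S\sum_{o\ne o'}A_{oo'}\xi_o\xi_{o'},\qquad S^2=2\|A\|_F^2+\sqrt N.\tag{3}$$

Let $\widehat T$ be the maximum of $T$ over the settings in use that satisfy $\hat v_1\le v_1$ and $\hat v_2\le v_2$, and over the integer powers $N$ of $1+1/\ell_n$ in $[e^{\sqrt{\ln n}},n^{2/3}]$. An empty maximum is zero. The test is

$$\text{Reject }H_0\quad\text{if }\ \widehat T>\gamma_n:=\sqrt{2\ln\ln n}+1.\tag{4}$$

**Remark 2.1.** The threshold pays for about $\ln n$ scales. The search over settings is too small to affect its leading term. This is why the scores, the kernel and the local bandwidths can be chosen without loss in the constant. The construction is meant to establish the boundary, and we make no claim about small samples.

### 2.2. *Main Results*

The distributions $P_i,F_i$ are fixed, while the curves may vary with $n$.

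**Conditions**

**(C1)** The $x_{ij}$ are i.i.d. from an arbitrary Borel probability measure $P_i$ on $[0,1]$, and $n_i/n\to\theta_i\in(0,1)$.

**(C2)** For a fixed $M>0$, $|f_i|\le M$ and $|f_i(x)-f_i(x')|\le M|x-x'|^{1/2}$.

**(C3)** The $\varepsilon_{ij}$ are i.i.d. from $F_i$, independent of the covariates, with mean zero and finite variance $\sigma_i^2$.

**(C4)** $F_i$ has a positive absolutely continuous density $q_i$. Its score $\phi_i=-q_i'/q_i$ has a finite fourth moment, and
$$\int\Big\{\frac{q_i(y-t)}{q_i(y)}-1-t\phi_i(y)\Big\}^2q_i(y)\,dy=O(|t|^3)\quad\text{as }t\to0.$$

**Remark 2.2.** Condition C4 is used only for the lower bound. It holds for the normal, logistic, Laplace and Student distributions, and for the convolution of any distribution with a logistic distribution of arbitrarily small scale.

The Fisher information of $F_i$ is

$$J_i^*=\sup\Big\{\frac{\{E\psi'(\varepsilon_{i1})\}^2}{E\psi^2(\varepsilon_{i1})}:\psi\in C_c^1(\mathbb R),\ E\psi^2(\varepsilon_{i1})>0\Big\}\in[\sigma_i^{-2},\infty].\tag{5}$$

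It is finite exactly when $F_i$ has an absolutely continuous density with a square integrable score, and it is then the variance of the score (Huber, 1981, Sec. 4.4). Fix finite numbers $0<J_i\le J_i^*$, and let

$$H(a_1,a_2)=\Big(\frac1{\theta_1J_1a_1}+\frac1{\theta_2J_2a_2}\Big)^{-1},$$

with $H=0$ if $a_1a_2=0$. Define the *information measure* $I$ and the squared distance $\zeta_\delta$ by

$$dI=H\Big(\frac{dP_1}{d\bar P},\frac{dP_2}{d\bar P}\Big)d\bar P,\qquad \bar P=\frac{P_1+P_2}2,\qquad \zeta_\delta=\int\delta^2\,dI.$$

If $\Gamma_i$ is the density of the absolutely continuous part of $P_i$, that of $I$ is $I'=H(\Gamma_1,\Gamma_2)$.

Throughout, $s>\frac12$ and $2\le p\le\infty$. Write $s=k+a$, with $k$ an integer and $0<a\le1$. The $W^{s,p}$ seminorm on an interval $B$ is

$$[g]_B=\begin{cases}\sup_{x\ne y}|g^{(k)}(x)-g^{(k)}(y)|/|x-y|^a,&p=\infty,\\[2pt] \|g^{(s)}\|_{L^p(B)},&p<\infty,\ a=1,\\[2pt] \big(\iint_{B^2}|g^{(k)}(x)-g^{(k)}(y)|^p|x-y|^{-1-ap}dx\,dy\big)^{1/p},&p<\infty,\ a<1.\end{cases}$$

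We write $[g]=[g]_{[0,1]}$, and $\|\cdot\|$ for the Lebesgue $L^2$ norm. For a random function $g$ with finitely many values, let $C_g(x,y)=Eg(x)g(y)$. Define

$$D(R)=\sup\{\|C_g\|^{-2}:E\|g\|^2=1,\ E[g]^2\le R^2\}.$$

Thus $D(R)$ is the largest effective dimension of a random function of unit energy and roughness $R$.

**Proposition 2.1.** *The limit $c_{s,p}=\lim_{R\to\infty}R^{-1/s}D(R)$ exists in $(0,\infty)$. For integer $s$,*

$$c_{s,2}=\frac{(4s+1)^{1+1/(2s)}}{2\pi(2s+1)},\qquad \Big(\frac8{\pi^2}\Big)^{1/(2s)}c_{s,2}\le c_{s,p}\le c_{s,2}.$$

The value of $c_{s,2}$ corresponds to Ermakov's constant. Now put

$$\nu=2s+1-\frac2p,\qquad V_{s,p}=\Big(\int_0^1I'(x)^{1/\nu}dx\Big)^{\nu},$$

$$\zeta_n(V)=\Big(\frac{4c_{s,p}\ln\ln n}{n^2}\Big)^{2s/(4s+1)}(L^2V)^{1/(4s+1)}.\tag{6}$$

Let $\mathcal A_n(V)$ be the set of pairs $(f_1,f_2)$ that satisfy C2, $[\delta]\le L$ and $\zeta_\delta\ge\zeta_n(V)$.

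**Theorem 2.1.** *Under Conditions C1–C3 and $H_0$, $P(\widehat T>\gamma_n)\to0$, uniformly in the common curve.*

**Theorem 2.2.** *Suppose Conditions C1 and C3 hold. Let $s>\frac12$ and $2\le p\le\infty$. Let $L=L_n$ be bounded, with $L_n\ge n^{-\varrho}$ for some $\varrho<\frac12$ and all large $n$. Then, for every $V>V_{s,p}$,*

$$\inf_{\mathcal A_n(V)}P(\widehat T>\gamma_n)\to1.$$

**Theorem 2.3.** *Suppose Conditions C1, C3 and C4 hold, $J_i=J_i^*$, and $\Gamma_1\Gamma_2>0$ on a set of positive Lebesgue measure. Let $\varphi_n$ be any tests, possibly depending on $P_i$ and $F_i$, with $\limsup E\varphi_n\le\alpha$ when $f_1=f_2=0$. Then*

$$\liminf_{n\to\infty}\ \inf_{\mathcal A_n(V)}E\varphi_n\le\alpha\qquad\text{for all }0<V<V_{s,p}$$

*in each of the following cases:*

*(i) for fixed $p$ and $L$, and Lebesgue almost every $s>\frac12$;*

*(ii) for fixed $s$ and $p$, with $L=n^{-\varrho}$, and Lebesgue almost every $\varrho\in(0,\frac12)$.*

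Hence $\zeta_n(V_{s,p})$ is the exact adaptive boundary. Ignorance of the designs and of the error distributions costs nothing in its constant.

**Remark 2.3.** A test tuned to one class does not pay the factor $\ln\ln n$, which explains the exceptional null sets in Theorem 2.3. By Theorem 2.1, one may reject whenever (4) or a given asymptotic level-$\alpha$ test rejects. The combined test keeps level $\alpha$ and the power of both.

## 3. Asymptotic Performance Assessment

### 3.1. *Comparison with the Adaptive GLR Test*

Take $J_i=\sigma_i^{-2}$. Under the design assumptions of Zou et al. (2010), $\zeta_\delta$ is then exactly their distance. With $s=p=2$, Theorem 2.2 gives uniform consistency over $\|\delta''\|\le L$ when, for some $\epsilon>0$,

$$\zeta_\delta\ge(1+\epsilon)\Big(\frac{18\sqrt3}{5\pi}\,\frac{\ln\ln n}{n^2}\int_0^1I'^{\,1/4}\Big)^{4/9}L^{2/9}.$$

This is their rate with an explicit constant. The radius of $\delta$ takes the place of their curvature functional, which involves both curves. For normal errors, Theorem 2.3(ii) shows that no test adapting to the radius has a smaller constant. For $s>2$, the same test (4) attains a polynomially faster rate.

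### 3.2. *Effect of the Errors and the Designs*

Suppose $J_i^*\sigma_i^2=e$ for both samples. The boundary is then that for normal errors with the same variances and $en$ observations. For Laplace errors $e=2$. For Student errors with four degrees of freedom, which have no fourth moment, $e=10/7$. If both informations are infinite, as for centered exponential errors, the $J_i$ may be taken arbitrarily large. Every positive multiple of the rate is then detected.

Let $P_1$ and $P_2$ be uniform on $[0,\frac23]$ and $[\frac13,1]$, with $\theta_i=\frac12$ and $J_i=1$. Then $I'=\frac38$ on the middle third and zero elsewhere, so $V_{s,p}=\frac38\,3^{-\nu}$. Common atoms of the designs contribute to $\zeta_\delta$ but not to $V_{s,p}$. If $I$ is purely singular, then $V_{s,p}=0$, and again every positive multiple of the rate is detected.

## Appendix

The letter $C$ denotes constants, and $\tilde O(\cdot)$ hides powers of $\ln n$. Put $\beta=4s/(4s+1)$. Let $g_B$ be the restriction of $g$ to $B$, rescaled to $[0,1]$. We use three standard facts; for fractional orders see Di Nezza et al. (2012).

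**(F1)** $[g_B]^2=|B|^{\nu-1}[g]_B^2$. For $m$ intervals with disjoint interiors, $\sum_B[g]_B^2\le m^{1-2/p}[g]^2$.

**(F2)** Every $g$ is uniformly within $C[g]$ of a polynomial of degree at most $k$. The set $\{\|g\|+[g]\le1\}$ is relatively compact in $C[0,1]$ and in $W^{k,p}$. Consequently $\|g\|_{W^{k,p}}\le\epsilon[g]+C_\epsilon\|g\|$ for every $\epsilon>0$. Also, polynomials of degree less than $r$ approximate $g$ uniformly within $\eta_r[g]$, where $\eta_r\to0$.

**(F3)** If the $Z_o$ are independent and centered and $A$ has zero diagonal, then $E(Z^\top AZ)^4\le C\|A\|_F^4\max_o(EZ_o^4)^2$. This follows from two applications of Burkholder's inequality.

Let $\Pi_j$ project onto piecewise polynomials of degree at most $k$ on $j$ equal cells. By (F1), (F2) and the Cauchy–Schwarz inequality, for any orthogonal projector $\Pi$ of rank $d$,

$$\|g-\Pi_jg\|\le Cj^{-s}[g],\qquad E\|\Pi g\|^2\le\sqrt d\,\|C_g\|.\tag{A.1}$$

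Taking $j$ of order $1+R^{1/s}$ gives $D(R)\le C(1+R^{1/s})$. Taking $g=\sqrt2\cos(\pi lx)$, with $l$ uniform on $\{1,\dots,j\}$, gives $D(Cj^s)\ge j$. Hence $c:=\limsup R^{-1/s}D(R)$ lies in $(0,\infty)$.

**Lemma A.1.** *For every $\epsilon>0$ there are $R>0$, a rational $\eta>0$ and a symmetric rational polynomial $G$ with the following property. For every probability measure $\pi$ on $[0,1]$ within Kolmogorov distance $\eta$ of the uniform law, and every $g$,*

$$\int g^2d\pi\le\iint G(x,y)g(x)g(y)\,d\pi\,d\pi+\frac{[g]^2}{R^2},$$

$$\iint G^2d\pi\,d\pi\le(1+\epsilon)\beta^2(1-\beta)^{1/(2s)}cR^{1/s}.$$

*Proof.* Let $\epsilon'$ be small, $R_1$ large, and $d=(1+\epsilon')cR_1^{1/s}$. Since $D$ is nondecreasing, $D(R')\le d\max\{(R'/R_1)^{1/s},\frac14\}$ for all $R'$.

For a random function put $t=E\|g\|^2$, $x=\sqrt d\|C_g\|$ and $y^2=E[g]^2/R_1^2$. Applying the bound to $g/\sqrt t$ gives $t^2\le x^2\max\{(y/\sqrt t)^{1/s},\frac14\}$. So either $t\le x/2$ or $t\le x^\beta y^{2(1-\beta)}$. In both cases $t\le\beta x+(1-\beta)y^2$, that is,

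$$\max_{\|G_0\|^2\le d}E\{\beta\langle g,G_0g\rangle+(1-\beta)[g]^2/R_1^2-\|g\|^2\}\ge0.$$

The expectation is affine in the law of $g$. It is affine and weakly continuous in the symmetric kernel $G_0$, which ranges over a weakly compact convex set. By the minimax theorem (Fan, 1953), one $G_0$ makes the expression in braces nonnegative for every $g$.

Put $G_1=(1+\epsilon')\beta G_0$ and $R^{-2}=(1+2\epsilon')(1-\beta)R_1^{-2}$. Then, for some $\epsilon''>0$,

$$\langle g,G_1g\rangle+[g]^2/R^2-\|g\|^2\ge\epsilon''(\|g\|^2+[g]^2).$$

This survives, with $\epsilon''/2$, when $G_1$ is replaced by a close rational polynomial $G$. By the compactness in (F2), the integrals with respect to $\pi$ converge to the Lebesgue integrals as $\eta\to0$, uniformly over $\|g\|^2+[g]^2\le1$. This proves the first inequality. The second follows for small $\epsilon'$ and $\eta$. ∎

For $\tau\in(0,\frac14)$ put $[g]^+=[g]+C_\tau\|g^{(k)}\|_p$. If $C_\tau$ is large enough, the following holds. Whenever $\delta$ vanishes outside disjoint intervals $B$, and each $\delta_B$ vanishes outside $[\tau,1-\tau]$,

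$$[\delta]\le\big\|\big(|B|^{1/p-s}[\delta_B]^+\big)_B\big\|_{\ell_p}.\tag{A.2}$$

This is immediate when $a=1$ and $p<\infty$. Otherwise, consider pairs $x,y$ not in a common interval. Bound $|\delta^{(k)}(x)-\delta^{(k)}(y)|$ by the sum of the absolute values, and use $|x-y|\ge\tau|B|$ when $x\in B\cap\operatorname{supp}\delta$ and $y\notin B$.

**Lemma A.2.** *For every $\epsilon>0$ there are $\tau$, arbitrarily large $R$, and a random function $g$ such that*

$$E\|g\|^2=1,\qquad [g]^+\le R\ \text{ surely},\qquad \|C_g\|^{-2}\ge(1-\epsilon)cR^{1/s}.$$

*The values of $g$ are $\frac12$-Hölder and vanish outside $[\tau,1-\tau]$.*

*Proof.* Take $R$ large along a sequence realizing $c$, and take $g$ nearly optimal for $D(R)$. If $p<\infty$, we may assume its values are smooth, by density. If $p=\infty$, they are already $\frac12$-Hölder.

Let $\Omega=[0,2\tau]\cup[1-2\tau,1]$ and $j=\lceil C_1R^{1/s}\rceil$. By (A.1),

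$$E\|g1_\Omega\|^2\le2\{(k+1)(4\tau j+2)\}^{1/2}\|C_g\|+Cj^{-2s}R^2\le C(\tau C_1+R^{-1/s})^{1/2}+CC_1^{-2s}.$$

This is arbitrarily small if we choose $C_1$ large, then $\tau$ small, then $R$ large.

Let $0\le\chi\le1$ be smooth, equal to one outside $\Omega$ and to zero outside $[\tau,1-\tau]$. Then $\|C_{\chi g}\|\le\|C_g\|$. Leibniz's rule and (F2) give

$$[\chi g]^+\le[g]+C\|g\|_{W^{k,p}}\le(1+\epsilon')[g]+C_{\tau,\epsilon'}\|g\|.$$

Normalize $\chi g$ and enlarge $R$ by a factor close to one. This gives all the assertions, except that so far only $E([g]^+)^2\le R^2$.

Finally, replace each nonzero value $g$ by $Rg/[g]^+$ and multiply its probability by $([g]^+/R)^2$. Give the remaining probability to zero. This leaves $C_g$ unchanged. ∎

*Proof of Proposition 2.1.* Place independent copies of the function in Lemma A.2, with independent random signs, on $j$ equal cells. By (A.2), $D(j^sR)\ge j(1-\epsilon)cR^{1/s}$. Since $D$ is monotone, the limit exists and equals $c$.

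Let $s$ be an integer and $p=2$. Define $m$ by $(2\pi m)^{2s}=(4s+1)R^2$, and put $u_j=(1-|j/m|^{2s})_+$ for $j\in\mathbb Z$. The function in Lemma A.2 is periodic. Its mean squared Fourier coefficients $e_j$ satisfy $\sum e_j=1$ and $\sum(2\pi j)^{2s}e_j\le R^2$, so $\sum u_je_j\ge\beta$. Therefore

$$\|C_g\|^{-2}\le\Big(\sum e_j^2\Big)^{-1}\le\beta^{-2}\sum u_j^2\sim\frac{4s+1}{2s+1}\,m.$$

Conversely, take $g=\sqrt2\sin(2\pi jx+U)$, where $j\ge1$ has probability proportional to $u_j$ and $U$ is a uniform phase. The phase can be discretized with arbitrarily small error. Then $E[g]^2\sim R^2$ and $\|C_g\|^{-2}\sim m(4s+1)/(2s+1)$. This gives $c_{s,2}$.

The seminorm increases with $p$, so $c_{s,\infty}\le c_{s,p}\le c_{s,2}$. In the last construction, replace $\sin x$ by $\sum_{l\text{ odd}}l^{-s-1}\sin(lx-s\pi/2)$, whose $s$th derivative is $\pm\pi/4$. The energy is multiplied by $t=\sum_{l\text{ odd}}l^{-2s-2}\ge1$. By the triangle inequality, $\|C_g\|$ is multiplied by at most $t$. The mean squared Hölder seminorm is asymptotic to $\pi^2R^2/8$. The lower bound on $c_{s,\infty}$ follows. ∎

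Next, let $\varepsilon$ be a vector of $K$ independent errors from $F_i$. Put $\Delta_i=Et_i(\varepsilon)$ and $v_i^*=K\operatorname{Var}t_i(\varepsilon)$.

**Lemma A.3.** *Assume C1–C3.*

*(i) With probability tending to one, $|\hat\Delta_i-\Delta_i|+|\hat v_i-v_i^*|=\tilde O(n^{-1/2})$ for all settings in use.*

*(ii) If $v>1/J_i^*$, then some $\psi_i\in\Psi$ has $\limsup v_i^*<v$.*

*Proof.* If $|\tilde\varepsilon|>x$, three of the five means exceed $x$ in absolute value. Hence $P(|\tilde\varepsilon|>x)\le10\{5\sigma_i^2/(Kx^2)\}^3$. It follows that $E\tilde\varepsilon^4\le C\sigma_i^4K^{-2}$ and $Et_i(\varepsilon)^4=\tilde O(1)$.

The map $t_i$ is translation equivariant and $(1+2\|\psi_i'\|_\infty)$-Lipschitz in the maximum norm. So, for a group whose covariates lie within $h$ of a point $z$,

$$|t_i(y)-f_i(z)-t_i(\varepsilon)|\le3M\ell_n\sqrt h.\tag{A.3}$$

The widths $h$ of the runs sum to at most one, so the average of $\sqrt h$ is $\tilde O(n^{-1/2})$. Part (i) follows from the Chebyshev and Markov inequalities and a union bound over at most $\ell_n$ settings.

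For (ii), (5) provides $\psi_0\in C_c^1$ with $E\psi_0'=1$ and $E\psi_0^2<v$. Choose $\psi_i\in\Psi$ close to $\psi_0$. Taylor's formula gives

$$t_i(\varepsilon)=\frac1K\sum_l\psi_i(\varepsilon_l)+\tilde\varepsilon\Big\{1-\frac1K\sum_l\psi_i'(\varepsilon_l)\Big\}+O(\tilde\varepsilon^2).$$

Hence $\sqrt{v_i^*}\le(E\psi_i^2)^{1/2}+C\sigma_i|1-E\psi_i'|+o(1)$, which proves (ii). ∎

Let $\mathbf d=(\sqrt{w_o}\,\delta(z_o))_o$, so that $|\mathbf d|^2=\int\delta^2d\hat I$.

**Lemma A.4.** *Assume C1–C3 and condition on the covariates. For a setting in use with $v_i^*\le v_i+n^{-1/3}$, $i=1,2$,*

$$ST=n\,\mathbf d^\top A\mathbf d+U+\mathrm{rem}.$$

*Here $U$ is a sum of independent centered variables, whose third absolute moments sum to $\tilde O(S^2)$, and $\operatorname{Var}U\le(1+C/\ln n)S^2$. On the event of Lemma A.3(i), outside an event of probability $O(\ln^{-3}n)$,*

$$|\mathrm{rem}|\le(\ell_n/K)\,n|\mathbf d|^2+\tilde O(1+\sqrt n|\mathbf d|).$$

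*Proof.* One of $m_{1b},m_{2b}$ equals $K$, so $nw_o=\tilde O(1)$. Also $\sum_ow_o\le\ell_n$. By (A.3),

$$\xi=\sqrt n\,\mathbf d+\mathbf e+\Delta\sqrt n\,(\sqrt{w_o})_o+Z,\qquad \Delta=(\Delta_2-\hat\Delta_2)-(\Delta_1-\hat\Delta_1).$$

The $Z_o$ are independent and centered, with $EZ_o^4=\tilde O(1)$. The vector $\mathbf e$ is nonrandom, and $|\mathbf e|^2=\tilde O(1)$ because the bin widths sum to at most one.

Retained bins have width at most $\ln^{-4}n$. By (A.3), each $t_i(y)$ therefore has standard deviation at most $(1+C/\ln n)\sqrt{v_i/K}$. Thus $\operatorname{Var}Z_o\le1+C/\ln n$.

On each piece, $A$ has Frobenius norm at most $\ell_n$, so $\|A\|_{\rm op}\le\ell_n$. The matrix is constant on the $K\times K$ submatrix of each bin, so $|A_{oo}|\le\ell_n/K$. Let $A^0$ be $A$ with its diagonal removed, and put $U=Z^\top A^0Z$. This is a sum of independent terms over the pieces, and (F3) gives the third-moment bound.

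Removing the diagonal changes $n\,\mathbf d^\top A\mathbf d$ by at most $(\ell_n/K)n|\mathbf d|^2$. The vector $\mathbf e+\Delta\sqrt n(\sqrt{w_o})_o$ has norm $\tilde O(1)$. Finally, for each of the nonrandom vectors $\mathbf a=\mathbf d$, $\mathbf e$, $(\sqrt{w_o})_o$, Chebyshev's inequality gives $|\mathbf a^\top A^0Z|\le|\mathbf a|\,\tilde O(1)$ with probability $1-\ln^{-3}n$. Expanding $\xi^\top A^0\xi$ completes the proof. ∎

*Proof of Theorem 2.1.* On the event of Lemma A.3(i), only settings covered by Lemma A.4 enter $\widehat T$. Under $H_0$ we have $\mathbf d=0$, and $S\ge N^{1/4}$ exceeds every power of $\ln n$. So $T=U/S+o(1)$ outside an event of probability $O(\ln^{-3}n)$.

If $\operatorname{Var}U\le S^2\ln^{-3}n$, use Chebyshev's inequality. Otherwise use the Berry–Esseen theorem, whose error is $\tilde O(1/S)$. In both cases, for large $n$,

$$P(U/S>\gamma_n-\tfrac14)\le\exp\{-\tfrac12(\gamma_n-\tfrac12)^2\}+O(\ln^{-3}n)\le\frac{e^{-\sqrt{(\ln\ln n)/2}}}{\ln n}+O(\ln^{-3}n).$$

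There are $O(\ell_n^2\ln n)$ statistics, so the union bound tends to zero. ∎

In the next two lemmas, $v_i=1/J_i$ is fixed and rational.

**Lemma A.5.** *Assume C1 and C2. With probability tending to one, uniformly over intervals $B$ and over the curves,*

$$(1-o(1))I(B)-\tilde O(n^{-1})\le\hat I(B)\le(1+o(1))H(P_1(B),P_2(B))+\tilde O(n^{-1}),\tag{A.4}$$

$$\sqrt{\zeta_\delta}\le(1+o(1))|\mathbf d|+\tilde O(n^{-1/2}).\tag{A.5}$$

*Proof.* Let $\mathsf q$ be the quantile function of $\bar P$. Write $x_{ij}=\mathsf q(U_{ij})$, where $U_{ij}$ has law $\tilde P_i$ with density $(dP_i/d\bar P)\circ\mathsf q$. Sorting the $U_{ij}$ reproduces the random tie-breaking. The bins become consecutive intervals $b$ on the $U$-scale, and $\mathsf q$ maps $b$ into $[z_{b-1},z_b]$. The information measure $\tilde I$ of $\tilde P_1,\tilde P_2$ has image $I$ under $\mathsf q$.

Apply Bernstein's inequality and a union bound over a grid. With probability tending to one, every interval $b$ contains

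$$n_i\tilde P_i(b)+O\big(\{n\tilde P_i(b)\ln n\}^{1/2}+\ln n\big)$$

points of sample $i$. Hence each retained bin has $\hat I$-mass $(1+o(1))H(\tilde P_1(b),\tilde P_2(b))$. The function $H$ is concave and homogeneous, hence superadditive, and so $\tilde I(b)\le H(\tilde P_1(b),\tilde P_2(b))$.

Every bin, including the unfinished one, has at most $K^3$ points from one of the samples. The last quantity is therefore $\tilde O(n^{-1})$. At most $\ln^4n+1$ bins are discarded. Now (A.4) follows by summing over bins, with at most two boundary bins.

For (A.5), use $|\delta|\le2M$ on the discarded bins. On the others, use $|\delta\circ\mathsf q-\delta(z_b)|\le2M(z_b-z_{b-1})^{1/2}$ and Minkowski's inequality. ∎

**Lemma A.6.** *Assume C1, and let $\epsilon,\epsilon',\eta>0$. There are step functions $\lambda,\omega$, as in a setting, with*

$$\omega\le(1+\epsilon)\lambda^{\nu-1},\qquad \int\lambda\le V_{s,p}^{1/\nu}+\epsilon',$$

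*and with the following property. If $N\to\infty$ and $N\le n^{2/3}$, then with probability tending to one the irregular blocks produce at most $\epsilon'N$ pieces.*

*Proof.* On each dyadic cell $Q$ of level $j$, put $h_j=H(P_1(Q),P_2(Q))/|Q|$. By Lebesgue differentiation, $h_j\to I'$ almost everywhere. Since $\int h_j\le H(1,1)$ and $\nu>1$, we also have $h_j^{1/\nu}\to I'^{1/\nu}$ in $L^1$.

Choose rational step functions with $h_j^{1/\nu}<\lambda_j\le h_j^{1/\nu}+1/j$, and with $\omega_j/\lambda_j^{\nu-1}\in[1,1+\epsilon]$ tending uniformly to $1+\epsilon$. Let $E_j=\{0<I'<\lambda_j\omega_j\}$. Then $1_{E_j}\to1_{\{I'>0\}}$ almost everywhere.

Fix $j$ and work on the events of Lemma A.5. For almost every $x$, the block $B$ containing $x$ satisfies, by (A.4) and Lebesgue differentiation,

$$\hat I(B')=I'(x)|B'|+o(|B|)\quad\text{uniformly over intervals }B'\subset B.$$

Thus almost every $x\in E_j$ eventually lies in a regular block. The number of irregular blocks is therefore at most $N\{\int_{E_j^c}\lambda_j+o(1)\}$.

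By (A.4), $\sum_B\hat I(B)/\omega_j\le\int h_j/\omega_j+o(1)$. By Fatou's lemma, the regular blocks contribute at least $\int_{E_j}I'/\omega_j-o(1)$ to this sum. Bins have mass $o(1/N)$, so an irregular block yields at most $1+2N\hat I(B)/\omega_j$ pieces. The number of irregular pieces, divided by $N$, is thus at most

$$\int_{E_j^c}\lambda_j+2\Big(\int\frac{h_j}{\omega_j}-\int_{E_j}\frac{I'}{\omega_j}\Big)+o(1).$$

Now let $j\to\infty$. The first integral tends to zero, because $\lambda_j\to I'^{1/\nu}$ in $L^1$. Since $h_j/\omega_j\le\lambda_j$, the second tends to $V_{s,p}^{1/\nu}/(1+\epsilon)$. By Fatou's lemma, the lower limit of the third is at least the same number. Take $j$ large. ∎

*Proof of Theorem 2.2.* Lowering the $J_i$ by factors close to one changes $I$ by such a factor. Since $V>V_{s,p}$ is strict, we may therefore assume that $v_i=1/J_i$ is rational and $v_i>1/J_i^*$.

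Fix $V_1\in(V_{s,p},V)$ and a small $\epsilon$, and write $\zeta=\zeta_n(V)$. Choose a setting as follows:

- take $\psi_i$ from Lemma A.3(ii);
- take $R,\eta,G$ from Lemma A.1;
- take $r$ with $\eta_r\le1/R$;
- take $\lambda,\omega$ from Lemma A.6, with $\epsilon'$ small in terms of the preceding choices.

With probability tending to one, this setting enters $\widehat T$. Choose $N$ in the grid such that

$$L^2V_1^{(1-2/p)/\nu}R^{-2}N^{-2s}=(1+o(1))(1-\beta)\zeta.\tag{A.6}$$

This is possible because $N\asymp(L^2n/\sqrt{\ln\ln n})^{2/(4s+1)}$ lies between a positive power of $n$ and $n^{2/3}$. Moreover $n\zeta\asymp\sqrt{N\ln\ln n}$, so (A.5) gives $|\mathbf d|^2\ge(1-o(1))\zeta$.

There are at most $V_1^{1/\nu}N$ pieces. Associate with each piece an interval $B$: its block if the block is regular, and otherwise the convex hull of its points. These intervals have disjoint interiors. For each piece, its mass times $|B|^{\nu-1}$ is at most $(1+\epsilon)N^{-\nu}$.

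Apply Lemma A.1 on the regular pieces and (F2) on the others, and sum. By (F1) and (A.6),

$$\mathbf d^\top A\mathbf d\ge|\mathbf d|^2-\frac{1+\epsilon}{R^2N^{\nu}}\sum_B[\delta]_B^2\ge|\mathbf d|^2-(1+\epsilon+o(1))(1-\beta)\zeta\ge(\beta-\epsilon-o(1))|\mathbf d|^2.$$

The irregular pieces contribute at most $r\epsilon'N$ to $\|A\|_F^2$. By Lemma A.1 and (A.6),

$$S^2\le2(1+2\epsilon)\beta^2(1-\beta)^{1/(2s)}cR^{1/s}V_1^{1/\nu}N\le2(1+3\epsilon)\beta^2c\,(L^2V_1/\zeta)^{1/(2s)}.$$

In Lemma A.4, $\mathrm{rem}=o_p(n|\mathbf d|^2)$ and $U=O_p(S)$. Substituting (6) gives, uniformly over $\mathcal A_n(V)$,

$$T\ge(1-C\epsilon)(V/V_1)^{1/(4s)}\sqrt{2\ln\ln n}-O_p(1).$$

For small $\epsilon$, this exceeds $\gamma_n$ with probability tending to one. ∎

*Proof of Theorem 2.3.* The parameter is $s$ in case (i) and $\varrho$ in case (ii). Suppose the assertion fails. By countable subadditivity, there are $\kappa<1$, $\alpha'>\alpha$, $n_0$, and a parameter set $\mathcal S$ of positive outer measure in a compact subinterval, such that

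$$\inf_{\mathcal A_n(\kappa V_{s,p})}E\varphi_n\ge\alpha'\quad\text{for all }n\ge n_0\text{ and all parameters in }\mathcal S.$$

Fix a small $\epsilon$. For each parameter take $R$ and $g$ from Lemma A.2. Passing to a subset of positive outer measure, we may assume that $R$, $1/R$, $c$, $1/c$, $\|C_g\|^{-1}$ and the $\frac12$-Hölder norms of the values of $g$ are bounded on $\mathcal S$. All estimates below are uniform on $\mathcal S$.

*Step 1: the priors.* By the theorems of Lebesgue, Lusin and Egorov, there is a compact set $E\subset\{I'>0\}$ with three properties:

- $\Gamma_1,\Gamma_2$ are continuous on $E$;
- $\int_EI'^{1/\nu}\ge(1-\epsilon/2)V_{s,p}^{1/\nu}$;
- the total variation of $P_i-\Gamma_i(x)\,dy$ on $[x,x+h]$ is $o(h)$, uniformly in $x\in E$.

Since $H$ is Lipschitz, the last property also holds for $I-I'(x)\,dy$. Put $\zeta=\zeta_n(\kappa V_{s,p})$, $V_0=(1-\epsilon)^\nu V_{s,p}$, and

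$$m=\Big\lfloor\Big\{\frac{L^2V_0}{(1+\epsilon)\zeta R^2}\Big\}^{1/(2s)}\Big\rfloor,\qquad N=\frac{m}{V_0^{1/\nu}},\qquad \iota=\frac{(1+\epsilon)n\zeta}{m}.$$

Then $m\asymp(L^2n/\sqrt{\ln\ln n})^{2/(4s+1)}$ and $\iota\asymp\sqrt{\ln\ln n/m}$. Both $\iota$ and $m\zeta$ tend to zero polynomially in $n$. In particular $\sqrt\zeta=o(\iota)$.

Cover $E$ from left to right by disjoint half-open intervals $B$. Each starts at the first uncovered point $x_B\in E$ and has length $|B|=N^{-1}I'(x_B)^{-1/\nu}$. By uniform continuity, at least $(1-o(1))N\int_EI'^{1/\nu}$ intervals are needed, which exceeds $m+1$. Keep the first $m$.

Take independent copies $g^B$ of $g$ and independent random signs $\varsigma_B$. With $d_i=\theta_iJ_i\Gamma_i(x_B)$, define on $B$

$$\delta(x)=\varsigma_B\Big\{\frac{\iota}{nI'(x_B)|B|}\Big\}^{1/2}g^B\Big(\frac{x-x_B}{|B|}\Big),\qquad f_1=\frac{-d_2\,\delta}{d_1+d_2},\qquad f_2=\frac{d_1\,\delta}{d_1+d_2}.$$

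Let both curves vanish elsewhere. By (A.2),

$$[\delta]^2\le m^{2/p}(\iota/n)N^\nu R^2=(1+\epsilon)\zeta R^2m^{2s}/V_0\le L^2.$$

The law of large numbers gives $\zeta_\delta=(1+\epsilon+o_p(1))\zeta$. The curves are $O(\sqrt\zeta)$ and have Hölder constant $O(\sqrt{m\zeta})$. Thus the prior gives $\mathcal A_n(\kappa V_{s,p})$ probability tending to one. By (6) and Lemma A.2, for small $\epsilon$ there is a fixed $t\in(0,\frac13)$ such that

$$u^2:=\tfrac12m\iota^2\|C_g\|^2\le(1+C\epsilon)\kappa^{1/(2s)}\,2\ln\ln n\le2(1-3t)\ln\ln n.\tag{A.7}$$

*Step 2: one likelihood ratio.* Replace $n_i$ by a Poisson variable with mean $n_i+n^{2/3}$. The test can be applied to $n_i$ of the points with probability tending to one, whatever the curves. Under $f_1=f_2=0$, the data form a Poisson process of points $(i,x,y)$ with intensity $\mu$, say. Write $E_0$ for expectation under this law and $E_\pi$ for expectation under the prior. Norms and inner products of functions of $(i,x,y)$ are taken in $L^2(\mu)$. Put

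$$r_f=\frac{q_i(y-f_i(x))}{q_i(y)}-1,\qquad h_f=f_i(x)\phi_i(y).$$

Let $e_l(h)$ be the $l$th elementary symmetric polynomial in the values of $h$ at the data points. For functions with zero integral,

$$E_0\,e_l(h)e_{l'}(h')=1_{\{l=l'\}}\langle h,h'\rangle^l/l!.\tag{A.8}$$

The likelihood ratio of the mixture is $\Lambda=\prod_B(1+X_B)$. Here the $X_B=\sum_{l\ge1}E_\pi e_l(r_f1_B)$ are independent and centered.

By C4, $\|h_f1_B\|^2=O(\iota)$ and $\|(r_f-h_f)1_B\|^2=O(\iota\sqrt\zeta)$. Also $E_\pi h_f=0$. With $W_B=E_\pi e_2(h_f1_B)$, (A.8) gives

$$E_0(X_B-W_B)^2=O(\iota\sqrt\zeta+\iota^3)=o(\iota^2).$$

For two draws $f,f'$ from the prior, the identity $(d_1d_2^2+d_2d_1^2)/(d_1+d_2)^2=I'(x_B)$ yields

$$\langle h_f1_B,h_{f'}1_B\rangle=\pm\iota\int g^Bg'^B+o(\iota).$$

Hence $E_0X_B^2=(1+o(1))u^2/m$.

Apply (F3) conditionally on the covariates. The coefficients of $W_B$ are $O(\zeta)$, and the number of points in $B$ is Poisson with mean of order $n/m\to\infty$. So $E_0W_B^4=O(\iota^4)$. Together with the bound on $X_B-W_B$, this gives $E_0X_B^21\{|X_B|>\sqrt\iota\}=o(\iota^2)$.

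The function $(1+x)^{1+t}-1-(1+t)x$ is asymptotic to $t(1+t)x^2/2$ at zero and is at most $Cx^2$ for $x\ge-1$. Therefore

$$E_0\Lambda^{1+t}\le\exp\{(1+o(1))t(1+t)u^2/2\}.$$

With $Y=(\ln n)^{1-t}$, (A.7) gives

$$E_0\Lambda1\{\Lambda>Y\}\le Y^{-t}E_0\Lambda^{1+t}\le(\ln n)^{-t^2+o(1)}\to0.\tag{A.9}$$

*Step 3: two likelihood ratios.* Consider two of the priors, with $m/m'\ge\ln n$. By (A.8), $E_0\Lambda\Lambda'=E_\pi\exp\langle r_f,r_{f'}\rangle$, where $f$ and $f'$ are independent.

Condition on everything except the signs. Write $r_f=\sum_B\varsigma_Bo_B+\bar r$, where $\bar r$ is the average over the signs and $o_B$ is supported on $B$. Do the same for $f'$. Then $\|o_B\|^2=O(\iota)$, and C4 gives $\|\bar r\|^2=O(m\iota\sqrt\zeta)=o(1)$. We have

$$\langle r_f,r_{f'}\rangle=\sum_B\varsigma_B\langle o_B,r_{f'}\rangle+\sum_{B'}\varsigma'_{B'}\langle\bar r,o'_{B'}\rangle+\langle\bar r,\bar r'\rangle.$$

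The intervals of each prior are disjoint, so

$$\sum_B\langle o_B,r_{f'}\rangle^2\le C\iota\,m'\iota'=O\big(\sqrt{m'/m}\,\ln\ln n\big)=o(1),\qquad\sum_{B'}\langle\bar r,o'_{B'}\rangle^2\le C\iota'\|\bar r\|^2=o(1).$$

Average first over the $\varsigma_B$ and then over the $\varsigma'_{B'}$, using $\cosh x\le e^{x^2/2}$. This gives

$$E_0\Lambda\Lambda'\le1+o(1).\tag{A.10}$$

*Step 4: mixing over scales.* Since $\mathcal S$ has positive outer measure, it contains $k_n\ge C^{-1}\ln n/(\ln\ln n)^2$ points at mutual distances at least $(\ln\ln n)^2/\ln n$. For large $n$, their values of $m$ differ by factors of at least $\ln n$. Let $\Lambda_1,\dots,\Lambda_{k_n}$ be the corresponding likelihood ratios, and put

$$\tilde\Lambda=k_n^{-1}\sum_j\Lambda_j1\{\Lambda_j\le Y\}.$$

By (A.9), $E_0\tilde\Lambda\to1$. By (A.10), $E_0\tilde\Lambda^2\le Y/k_n+1+o(1)=1+o(1)$. Using (A.9) once more, $k_n^{-1}\sum_j\Lambda_j\to1$ in $L^1$.

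The average power of $\varphi_n$ under these priors is therefore at most $\alpha+o(1)$. By Step 1 it is at least $\alpha'-o(1)$, a contradiction. ∎
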